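# The Price of Pruning in Robust Bayesian Online Changepoint Detection

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust Bayesian online changepoint detection with diffusion score matching ($\mathcal D_m$-BOCD) runs in linear time because it keeps only the $k$ most probable run-lengths. This paper determines what that costs in detection delay. We study a change of size $\delta\to0$ in a $p$-parameter exponential family, with fixed $k$, a suitably small hazard, a known pre-change law, and the change at the start of monitoring. Unpruned, the delay is at most $\delta^{-2-o(1)}$. Pruned, every predictive rule has delay at least $\delta^{-p+o(1)}$ at almost every pre-change parameter. For $\mathcal D_m$-BOCD with $p\ge2$, we find the exact exponent under conditions that hold in Gaussian and gamma models. For standardised Gaussian data it is $p+2$, and it drops to the optimal value $p$ when new hypotheses are ranked one observation earlier. Standard BOCD with a bounded prior density has superpolynomial delay, at a hazard for which $\mathcal D_m$-BOCD has polynomial delay.

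## 1. Introduction

Bayesian online changepoint detection (BOCD) maintains a posterior over the time of the latest changepoint (CP) (Adams & MacKay, 2007; Fearnhead & Liu, 2007). Altamirano et al. (2023) made it robust by replacing the parameter posterior with a conjugate generalised posterior built from diffusion score matching. Conjugacy makes each CP hypothesis cheap to update. To keep the number of hypotheses bounded, their algorithm, $\mathcal D_m$-BOCD, retains only the $k=50$ most probable ones. They report no added latency in their experiments.

For small changes, this pruning rule is expensive. A correct hypothesis needs about $\delta^{-2}$ observations to profit from a change of size $\delta$. Until then it loses weight, because it is still learning its parameter, while newer hypotheses have not yet paid that cost. It therefore survives only through a rare event, whose probability depends on the posterior in use.

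We ask how far the delay can be reduced by choosing a better posterior. In the setting of Section 3.1, we make three contributions:

1. No diffusion matrix, learning rate or other predictive rule gives a delay exponent below $p$, outside a null set of pre-change parameters (Theorem 3.1).
2. Under two assumptions and for $p\ge2$, we compute the exact exponent of $\mathcal D_m$-BOCD. A small modification attains the lower bound precisely when score matching inflates the estimator's variance by an average factor of at most two (Theorem 3.2).
3. Standard BOCD has delay at least $\exp(c\log^2(1/\delta))$ when its prior density is bounded and its hazard is small enough (Theorem 3.3).

Thus, under pruning, the robust posterior can be superpolynomially faster than exact Bayes on clean, correctly modelled data.

Section 2 reviews the algorithm and earlier work. Section 3 states the results, and Section 4 evaluates them in examples. All proofs are in the supplementary materials.

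## 2. Background

### 2.1 Bayesian Online Changepoint Detection

We use a minimal exponential family
$$p_\theta(x)=\exp(\theta^\top r(x)-a(\theta)+b(x)),$$
with $\Theta\subseteq\mathbb R^p$ open and convex. A *predictive rule* is any sequence of positive conditional probability densities $q(x_{n+1}\mid x_{1:n})$. Their product is written $q(x_{1:n})$.

BOCD holds one hypothesis for each possible start $s$ of the current segment, and multiplies its weight at time $t$ by $q(x_t\mid x_{s:t-1})$. With constant hazard $h\le1/2$, a fraction $h$ of the total weight passes to a new hypothesis at every step. Standard BOCD takes $q$ to be the Bayes predictive.

### 2.2 Diffusion Score Matching Bayes

For a diffusion matrix $m(x)$, put
$$\Lambda=\nabla r^\top mm^\top\nabla r,\qquad \nu=\nabla r^\top mm^\top\nabla b+\nabla\cdot(mm^\top\nabla r).$$
Fix a learning rate $\omega>0$ and a prior $\mathcal N(\mu,\Sigma)$ truncated to $\Theta$. By Proposition 3.1 of Altamirano et al. (2023), the $\mathcal D_m$-posterior is $\mathcal N(\mu_n,\Sigma_n)$ truncated to $\Theta$, where
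$$\Sigma_n^{-1}=\Sigma^{-1}+2\omega\sum_{i\le n}\Lambda(x_i),\qquad \mu_n=\Sigma_n\Big(\Sigma^{-1}\mu-2\omega\sum_{i\le n}\nu(x_i)\Big).\tag{1}$$
The predictive rule of $\mathcal D_m$-BOCD averages $p_\theta$ over this posterior.

### 2.3 Pruning in BOCD

Keeping the most probable run-lengths is common practice (Saatçi et al., 2010; Knoblauch & Damoulas, 2018). The closest work to ours is Yang et al. (2026). They point out that this rule can fail because later data may change the hypotheses' relative probabilities, and they propose merging hypotheses instead. Li et al. (2021) report a loss of diversity in a related beam search. We know of no earlier delay rate for the pruned recursion. Without a constraint on storage, the minimax delay for small mean changes is $\delta^{-2}$ up to logarithms, even under contamination when the change is large enough to be identifiable (Tang et al., 2026).

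Our proofs build on several known ideas. Theorem 3.1 adapts the volume argument of Rissanen (1986). Lorden & Pollak (2005) studied unpruned CP detectors built from plug-in predictions, and Grünwald & de Rooij (2005) showed that the mean regret of such predictions involves a variance ratio. The square root in (3) below is of the kind that arises in large deviations for quadratic Gaussian functionals (Bryc & Dembo, 1997).

## 3. Methodology

We first define the delay. We then give the general lower bound, the exponent of $\mathcal D_m$-BOCD, and the comparison with standard BOCD.

### 3.1 The Pruned Recursion

**Setting.** The algorithm starts with one hypothesis, the *incumbent*, which predicts with $p_{\theta_0}$. This idealises a long pre-change segment. Under $\mathbb P_i$, the observations $x_1,x_2,\dots$ are i.i.d. from $p_{\theta_i}$, where $|\theta_1-\theta_0|=\delta$. The model, $\theta_0$ and $q$ are fixed as $\delta\to0$. So is $k\ge2$, unless stated otherwise.

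**Scores.** *Challenger* $s$ is the hypothesis that a segment began with $x_s$. Its *age* at time $t$ is $t-s+1$. Put
$$L(x_{s:t})=\log\frac{q(x_{s:t})}{\prod_{i=s}^tp_{\theta_0}(x_i)},\qquad L_n=L(x_{1:n}).$$
The recursion of Section 2.1 gives challenger $s$ the odds
$$\frac h{1-h}\exp\{\beta_s+L(x_{s:t})\}$$
against the incumbent. Here $e^{\beta_s}$ is one plus the total odds, at time $s-1$, of the at most $k-1$ older challengers then held. We call $\beta_s+L(x_{s:t})$ the *score* of $s$.

**Cuts.** At *cut* $t$, after $x_t$ has been processed, the *newborn* challenger $s=t+1-\chi$ joins the list. If there are now $k+1$ hypotheses, one of smallest weight is removed. We treat both conventions in use:

- $\chi=1$: the newborn has already scored $x_t$. This is the recursion displayed by Altamirano et al. (2023).
- $\chi=0$: the newborn has scored nothing, as in the indexing of Adams & MacKay (2007). We call this the *early cut*.

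**Delay.** The alarm time $\tau$ is the first cut at which a challenger has odds at least one. Before the alarm, $0\le\beta_s\le\log k$. Ville's inequality for the martingale $e^{L_n}$ then gives the false alarm guarantee $\mathbb P_0(\tau\le t)\le2kh(t+1)$. We take $h$ small enough for this to be informative over the delays considered.

### 3.2 A Lower Bound for Every Predictive Rule

Let $R_k$ be the smallest $R\ge0$ with $\mathbb P_0(\min_{n\le2k}L_n<-R)\le1/4$.

**Theorem 3.1.** *Fix any predictive rule and $\chi\in\{0,1\}$. For Lebesgue-almost every $\theta_0$, if $h\le\delta^p$, then for every $\eta>0$,*
$$\mathbb P_1(\tau\le\delta^{-p+\eta})\to0.$$
*The same holds for growing $k$, provided $ke^{R_k}=\delta^{-o(1)}$.*

The proof is in Appendix B.1. For $p\ge3$, the theorem separates the pruned recursion from the rate $\delta^{-2}$, whatever posterior is used. Under Assumption 1 below, $\mathcal D_m$-BOCD has $R_k=O(\log k)$, so a subpolynomial $k$ does not escape the bound.

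### 3.3 The Delay Exponent of $\mathcal D_m$-BOCD

**Assumption 1.** The functions $\Lambda$ and $\nu$ are bounded. For $\theta$ near $\theta_0$, we have $\mathbb E_\theta[\Lambda(X)\theta+\nu(X)]=0$, and $H=\mathbb E_\theta\Lambda(X)$ is positive definite.

**Assumption 2.** For every $\eta>0$ there is $\theta'\in\Theta$ such that the sets $O_y=\{x:p_{\theta'}(x)\ge e^yp_{\theta_0}(x)\}$ satisfy $\mathbb P_0(O_y)\ge e^{-(1+\eta)y}$ for all large $y$.

Boundedness implies the global bias-robustness of Altamirano et al. (2023), by their Proposition B.1. The rest of Assumption 1 is consistency of score matching. Assumption 2 says that the family contains members with much heavier tails than $p_{\theta_0}$.

The influence function of the score matching estimator is $\psi=-H^{-1}(\Lambda\theta+\nu)$. With $F=\nabla^2a(\theta)$ the Fisher information, define
$$V=F^{1/2}\operatorname{Cov}_\theta(\psi)F^{1/2}.\tag{2}$$
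Its eigenvalues $v_1,\dots,v_p\ge1$ are the variance inflation factors relative to maximum likelihood. For $\lambda\in[0,1]$, put
$$\kappa_j=\sqrt{\tfrac14+(v_j-1)\lambda(1-\lambda)},\qquad g(\lambda)=\sum_{j=1}^p\big(\lambda-\tfrac12+\kappa_j\big).\tag{3}$$

**Theorem 3.2.** *Let $p\ge2$, let $k\ge2$ be fixed, and suppose Assumptions 1 and 2 hold. With $V$ evaluated at $\theta_0$, set*
$$\gamma=\max_{0\le\lambda\le1}\{g(\lambda)+2\chi\lambda\}.$$
*If $h\le\delta^\gamma$ and $\log(1/h)=\delta^{-o(1)}$, then pruned $\mathcal D_m$-BOCD satisfies*
$$\frac{\log\tau}{\log(1/\delta)}\to\gamma\quad\text{in }\mathbb P_1\text{-probability}.$$
*Moreover, $\gamma\ge p+2\chi$, with equality if and only if $\operatorname{tr}V\le2p+2\chi$.*

The proof is in Appendices B.2–B.4. The exponent does not depend on $k$, $\omega$ or the prior.

Informally, a young challenger has a heavy-tailed predictive, so one extreme observation can give it a large score. Robustness means that this observation hardly damages its posterior. The challenger can then spend the score on learning. When $\chi=1$, it must also outrank later newborns that enjoy the same luck, which produces the term $2\lambda$.

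**Pruning by age.** By Lemma B.7, a challenger kept for $\delta^{-2-\eta}$ steps raises the alarm with probability tending to one. The unpruned delay is therefore at most $\delta^{-2-o(1)}$. The same holds if, for each $j$, we keep the two latest challengers whose index is a multiple of $2^j$. This uses $O(\log t)$ hypotheses, in the spirit of the geometric grids of Chen et al. (2022).

### 3.4 Standard BOCD

**Theorem 3.3.** *Let $q$ be the Bayes predictive for a proper prior with bounded density. Fix $\theta_0\in\Theta$, $k\ge2$ and $\chi\in\{0,1\}$. There is $c>0$ such that, if $h\le\exp(-\log^2(1/\delta))$, then*
$$\mathbb P_1\big(\tau\le\exp(c\log^2(1/\delta))\big)\to0.$$

The proof is in Appendix B.5. The hazard $h=\exp(-\log^2(1/\delta))$ is allowed in both Theorems 3.2 and 3.3, so they can be compared directly. A Bayes factor depends only on the current sufficient statistic. It cannot store earlier luck, and the data must be atypical on every time scale for a challenger to survive.

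## 4. Examples

The calculations for this section are in Appendix C.

**Standardised Gaussian data.** Consider $d$ independent Gaussian coordinates with unknown means and variances, so that $p=2d$. Let $p_{\theta_0}=\mathcal N(0,I_d)$. Use the weight from Proposition 3.2 of Altamirano et al. (2023),
$$m_{ii}^2(x)=\frac1{1+(\nabla r(x)\theta^\star)_i^2},$$
with $\theta^\star=\theta_0$. Each coordinate contributes two eigenvalues to $V$, approximately $1.67$ and $1.84$. Hence $\operatorname{tr}V<2p$. At $h=\exp(-\log^2(1/\delta))$, the delays are as follows.

| Method | Delay |
|---|---|
| Standard BOCD, pruned | at least $\exp(c\log^2(1/\delta))$ |
| $\mathcal D_m$-BOCD, pruned, $\chi=1$ | $\delta^{-(p+2)+o(1)}$ |
| $\mathcal D_m$-BOCD, pruned, early cut | $\delta^{-p+o(1)}$ |
| $\mathcal D_m$-BOCD, unpruned | at most $\delta^{-2-o(1)}$ |

For univariate data, the early cut improves the exponent from $4$ to $2$. With $m$ held fixed, $\operatorname{tr}V<2p$ persists on an open set of $\theta_0$ by continuity. The exponent in Theorem 3.1 therefore cannot be raised.

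**Unstandardised data.** If $p_{\theta_0}=\mathcal N(0,\sigma^2)$ and again $\theta^\star=\theta_0$, then $\gamma\ge c\sigma^{-3/2}$ for small $\sigma$. With this weight, the exponent depends on the units of measurement and can be arbitrarily large.

**Gamma data.** Both assumptions also hold for the gamma family with the same form of weight, provided $\theta_1^\star\ne0$.

## 5. Conclusion

Ranking a fixed number of run-lengths by probability forces a delay exponent of at least $p$ at almost every pre-change parameter. With an early cut and a reasonably efficient weight, $\mathcal D_m$-BOCD attains this exponent. Further improvement must come from the pruning rule.

The results are asymptotic in $\delta$, and do not say how small a change must be before these effects appear at $k=50$. They treat a known pre-change law, fixed hyperparameters and a change at time one. The lower bounds thus apply to the worst case over change times, but the upper bound is not claimed for later changes. We also give no upper bound to match Theorem 3.3.

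---

# Supplementary Materials

Appendix A collects general tools, Appendix B proves the theorems, and Appendix C verifies the examples.

## A. Background

Put $N=\lfloor\delta^{-2}\rfloor$. The parameter $\eta\in(0,0.1)$ is fixed and arbitrarily small. Constants $c,C>0$ may depend on all fixed quantities, except that $C$ in an exponent $C\eta$ does not depend on $\eta$. A probability is *negligible* if it decays faster than every power of the large parameter in question.

A challenger *survives to age $n$* if it is retained at the cut where it has age $n$, and that cut precedes $\tau$. Let $\sigma_i(n)$ be the supremum, over $h$, $s$ and $x_{1:s-1}$, of the conditional $\mathbb P_i$-probability that $s$ survives to age $n$. When following one challenger, we index observations by its age.

**Lemma A.1.** *If $n$ is large, $n\le N$, and $E$ depends on at most $n$ given observations, then*
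$$\mathbb P_1(E)\le n^\eta\,\mathbb P_0(E)+e^{-c\log^2n}.$$
*The same holds with the two measures exchanged.*

*Proof.* Let $Z$ be the likelihood ratio $d\mathbb P_1/d\mathbb P_0$ of $n$ observations. For $1\le z\le c/\delta$, Taylor's theorem gives
$$\log\mathbb E_1Z^z=n\big[a(\theta_1+z(\theta_1-\theta_0))-(1+z)a(\theta_1)+za(\theta_0)\big]\le Cz^2.$$
Markov's inequality with $z=\eta\log n/(2C)$ gives $\mathbb P_1(Z>n^\eta)\le e^{-c\log^2n}$. The other direction is symmetric. ∎

The oldest challenger that raises the alarm has $\beta_s\le\log k$. It has either survived to age $n$, or reached $L_i\ge-\log(2kh)$ at an age $i\le n$. A union bound, Ville's inequality and Lemma A.1 give, for large $n\le N$,
$$\mathbb P_1(\tau\le t)\le(t+1)\Big[n^\eta\big(\sigma_0(n)+2kh\big)+2e^{-c\log^2n}\Big].\tag{4}$$

**Lemma A.2.** *Given any past, the $\mathbb P_0$-probability that a challenger survives to age $2n$ with $\max_{n\le i\le2n}L_i<-R_k-\log k$ is at most $2^{-\lfloor n/(2k)\rfloor}$.*

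*Proof.* Split observations $n+1,\dots,2n$ into blocks of length $2k$. Call a challenger that starts in a block *good* if its own $L$ stays at least $-R_k$ until the block ends. The expected number that are not good is at most $k/2$. So each block independently has at least $k$ good challengers with probability at least $1/2$.

On the event in the lemma, good challengers outrank ours at every cut from their birth to the end of their block. Only a lowest-ranked hypothesis is ever removed, so all of them are retained. There is room for only $k-1$, so no block can have $k$ good challengers. ∎

**Lemma A.3.** *Let $W_i$ be a centred random walk in $\mathbb R^p$ whose steps have an exponential moment. With probability at least $1-e^{-c\log^2M}$, for large $M$, some power of two $n\in[M^{1-\eta},M/2]$ satisfies $\max_{i\le2n}|W_i|^2\le\eta n\log M$.*

*Proof.* List these powers as $n_1<\dots<n_J$, where $J\asymp\log M$. Put
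$$Z_1=\max_{i\le2n_1}\frac{|W_i|}{\sqrt{n_1}},\qquad Z_j=\max_{n_j\le i\le2n_j}\frac{|W_i-W_{n_j}|}{\sqrt{n_j}}\quad(j>1).$$
These variables are independent. Doob's inequality, applied to each coordinate, gives $\mathbb Ee^{zZ_j}\le Ce^{Cz^2}$ for $0\le z\le c\sqrt{n_1}$. Also,
$$\max_{i\le2n_j}|W_i|/\sqrt{n_j}\le\sum_{l\le j}2^{-(j-l)/2}Z_l.$$
If the conclusion fails, summing over $j$ gives $4\sum_lZ_l\ge J\sqrt{\eta\log M}$. Chernoff's bound with $z=\sqrt{\eta\log M}/(8C)$ shows that this has probability at most $e^{-cJ\log M}$. ∎

## B. Theoretical Results

### B.1 Proof of Theorem 3.1

Let $Q$ be the law with densities $q(x_{1:n})$, and put
$$E_n(\theta)=\Big\{\Big|\tfrac1n\textstyle\sum_{i\le n}r(x_i)-\nabla a(\theta)\Big|\le n^{-1/2}\log n\Big\}.$$
On a closed ball $B\subset\Theta$, we have $\nabla^2a\succeq cI$. So for fixed data, the parameters in $B$ for which $E_n(\theta)$ holds form a set of diameter at most $Cn^{-1/2}\log n$. By Fubini's theorem,
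$$\int_BQ(E_n(\theta))\,d\theta\le Cn^{-p/2}\log^pn.$$
Hence the sum of $n^{p/2}(\log n)^{-p-2}Q(E_n(\theta))$ over $n=2,4,8,\dots$ is integrable on $B$. Countably many balls cover $\Theta$. For almost every $\theta_0$, it follows that along powers of two,
$$Q(E_n(\theta_0))\le Cn^{-p/2}\log^{p+2}n.$$

Fix such a $\theta_0$, and take a power of two $n\in(N/4,N/2]$. The complement of $E=E_n(\theta_0)$ is $\mathbb P_0$-negligible by Bernstein's inequality. Let $\rho$ be the first $i\ge n$ with $L_i\ge-R_k-\log k$. Since $e^{L_i}$ is the density of $Q$ with respect to $\mathbb P_0$ on $x_{1:i}$,
$$\mathbb P_0(E,\rho=i)\le ke^{R_k}Q(E,\rho=i).$$
Summing over $i$ and using Lemma A.2 gives
$$\sigma_0(2n)\le ke^{R_k}Q(E)+\mathbb P_0(E^c)+2^{-\lfloor n/(2k)\rfloor}\le\delta^{p-o(1)}.$$
Now apply (4) at age $2n$. ∎

### B.2 The Score of a $\mathcal D_m$-Challenger

Assumption 1 holds throughout this subsection.

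**Lemma B.1.** *Uniformly over histories, over $x$, and over $\theta'$ in a compact subset of $\Theta$,*
$$q(x\mid x_{1:n})\ge e^{-C(n+1)^2}p_{\theta'}(x).$$

*Proof.* The posterior is the prior multiplied by $\exp\{-\omega\sum_i(\theta^\top\Lambda(x_i)\theta+2\theta^\top\nu(x_i))\}$ and normalised. This factor is at least $e^{-Cn}$ on compact sets, and at most $e^{Cn|\theta|}$ everywhere. The prior has Gaussian tails, so the posterior density is at least $e^{-C(n+1)^2}$ on a small ball centred at $\theta'$. By Jensen's inequality, the average of $p_\theta(x)$ over that ball is at least $cp_{\theta'}(x)$. ∎

For the next three lemmas, $\theta$ ranges over a small neighbourhood of $\theta_0$, with uniform constants. The quantities in (2) and (3) are evaluated at $\theta$. Write $L_n^\theta$ for $L_n$ with $p_\theta$ in the denominator, and put $u(x)=r(x)-\nabla a(\theta)$.

Choose linear coordinates in which $F=I$ and $V$ is diagonal. Differentiating the identity in Assumption 1 gives $\mathbb E_\theta\psi u^\top=I$. In particular, $V-I=\operatorname{Cov}_\theta(\psi-u)\succeq0$. Define
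$$W_n=\sum_{i\le n}\psi(x_i),\qquad D_n=\sum_{i\le n}(\Lambda(x_i)-H),\qquad T_n=\{x:|u(x)|\le n^{0.05}\}.$$
Call age $n$ *regular* if $|W_n|+|D_n|\le n^{0.55}$, and *$\Gamma$-typical* if $|W_n|+|D_n|\le\Gamma\sqrt n$. Under $p_\theta$, irregularity and $T_n^c$ both have probability at most $Ce^{-cn^{0.05}}$.

**Lemma B.2.** *If $n$ is large and regular, and $x=x_{n+1}\in T_n$, then*
$$L^\theta_{n+1}-L^\theta_n=\frac{W_n^\top u(x)}n-\frac{|W_n|^2}{2n^2}+\xi_n(x)+O(n^{-1.2}).$$
*The function $\xi_n$ is determined by $x_{1:n}$, has mean zero under $p_\theta$, and satisfies $|\xi_n|\le Cn^{-0.9}(1+|u|^2)$.*

*Proof.* By (1), $\Sigma_n=(2\omega nH)^{-1}+O(n^{-1.45})$ and
$$\Delta:=\mu_n-\theta=\Sigma_n\big(\Sigma^{-1}(\mu-\theta)+2\omega HW_n\big)=W_n/n+O(n^{-0.9}).$$
The predictive ratio is the posterior mean of $\exp(\zeta^\top u-\mathcal B(\zeta))$, where $\zeta$ is the displacement from $\theta$ and
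$$\mathcal B(\zeta)=a(\theta+\zeta)-a(\theta)-\zeta^\top\nabla a(\theta)\ge0.$$

Write $\zeta=\Delta+Z$ with $Z\sim\mathcal N(0,\Sigma_n)$. The event $|Z|>n^{-0.45}$ is negligible. So is its contribution to the mean, by Cauchy–Schwarz and $\mathbb Ee^{2\zeta^\top u}=O(1)$. This also disposes of the truncation to $\Theta$.

Off that event, $\mathcal B(\zeta)=|\zeta|^2/2+O(n^{-1.35})$. Factor out $\exp(\Delta^\top u-|\Delta|^2/2)$. The remaining exponent is $Z^\top u-Z^\top\Delta-|Z|^2/2+O(n^{-1.35})$, which is $O(n^{-0.4})$. Its exponential has mean
$$1+\tfrac12(u^\top\Sigma_nu-\operatorname{tr}\Sigma_n)+O(n^{-1.2}).$$
Take logarithms, and set $\xi_n=(\Delta-W_n/n)^\top u+\frac12(u^\top\Sigma_nu-\operatorname{tr}\Sigma_n)$. ∎

Fix $\lambda\in[0,1]$. Let $K$ be diagonal with entries $K_j=(\lambda-\frac12+\kappa_j)/v_j\ge0$. Direct calculation gives
$$v_jK_j^2+(1-2\lambda)K_j=\lambda(1-\lambda),\qquad\operatorname{tr}(KV)=g(\lambda),\tag{5}$$
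$$\sum_j\big(\lambda-\tfrac12-K_j\big)\frac{v_j}{2\kappa_j}=-\frac{g'(\lambda)}2.\tag{6}$$
The following process is almost a martingale:
$$Y_n=n^{g(\lambda)/2}\exp\Big(\lambda L_n^\theta-\frac{W_n^\top KW_n}{2n}\Big).$$

**Lemma B.3.** *Let $n$ be large and regular, and put $f_n=W_n^\top(\lambda u-K\psi)/n$. For $x_{n+1}\in T_n$, we have $Y_{n+1}/Y_n=1+f_n+O(n^{-0.8})$. Moreover,*
$$\mathbb E_\theta\big[(Y_{n+1}/Y_n)\mathbf 1_{T_n}\mid x_{1:n}\big]=1+O(n^{-1.2}).$$

*Proof.* Lemma B.2 gives
$$\log\frac{Y_{n+1}}{Y_n}=f_n+\frac{W_n^\top(K-\lambda I)W_n}{2n^2}+\frac{g(\lambda)-\psi^\top K\psi}{2n}+\lambda\xi_n+O(n^{-1.2}).$$
On $T_n$, we have $f_n=O(n^{-0.4})$, and the other terms are $O(n^{-0.8})$. Exponentiating therefore adds $1+f_n^2/2+O(n^{-1.2})$ to the right-hand side.

Removing the restriction to $T_n$ changes the mean of the explicit terms negligibly. Both $f_n$ and $\xi_n$ are centred, and
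$$\mathbb E_\theta f_n^2=W_n^\top(\lambda^2I-2\lambda K+KVK)W_n/n^2.$$
The remaining terms cancel by (5). ∎

**Lemma B.4.** *Given $\lambda$, $\eta$ and $\Gamma$, there are $n_*$ and $\Gamma'$ with the following property. Let $n_*\le n_0\le n_1$, let age $n_0$ be $\Gamma$-typical, and let $A_n$ be sets with $\mathbb P_\theta(A_n^c)\le n^{-1-\eta}$. Let $E$ be the event that $x_{n+1}\in A_n$ for $n_0\le n<n_1$, that age $n_1$ is $\Gamma'$-typical, and that*
$$\max_{n_0\le n\le n_1}\Big|L_n^\theta-L_{n_0}^\theta+\frac{g'(\lambda)}2\log\frac n{n_0}\Big|\le\eta\log n_1.\tag{7}$$
*Then*
$$\mathbb P_\theta(E\mid x_{1:n_0})\ge c\,n_1^{-\eta}(n_1/n_0)^{-(g(\lambda)-\lambda g'(\lambda))/2}.$$
*If $\lambda=0$, this probability is at least $4/5$.*

*Proof.* Let $\rho$ be the first irregular age after $n_0$, and stop all processes there. Define a law $\tilde{\mathbb P}$ by giving $x_{n+1}$, for $n<\rho$, the density
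$$z_n^{-1}(Y_{n+1}/Y_n)\mathbf 1_{A_n\cap T_n}\,p_\theta.$$
By Lemma B.3, the normaliser is $z_n=1+O(n^{-1-\eta})$. The density is thus $(1+f_n+O(n^{-0.8}))p_\theta$ on $A_n\cap T_n$. Hölder's inequality controls the omitted set. Writing $\tilde{\mathbb E}_n$ for expectation given $x_{1:n}$, we obtain
$$\begin{aligned}
\tilde{\mathbb E}_n\psi_j&=(\tfrac12-\kappa_j)W_{n,j}/n+O(n^{-0.8}),&\tilde{\mathbb E}_n\psi_j^2&=v_j+O(n^{-0.4}),\\
\tilde{\mathbb E}_nu_j&=(\lambda-K_j)W_{n,j}/n+O(n^{-0.8}),&\tilde{\mathbb E}_n\xi_n&=O(n^{-1.3}),
\end{aligned}$$
and $\tilde{\mathbb E}_n(\Lambda-H)=O(|W_n|/n+n^{-0.8})$.

*Stability.* Since $\kappa_j\ge1/2$, the drift of $W_{n,j}^2$ is bounded above. Hence $\tilde{\mathbb E}|W_{n\wedge\rho}|^2\le Cn$. Splitting $W$ and $D$ into their drifts and martingales with bounded increments then gives
$$\tilde{\mathbb E}\max_{n_0\le i\le n\wedge\rho}(|W_i|+|D_i|)\le C\sqrt n.$$
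Markov's inequality on dyadic intervals yields $\tilde{\mathbb P}(\rho\le n_1)\le Cn_0^{-0.05}$. Typicality at $n_1$ fails with further probability at most $C/\Gamma'$.

*Time averages.* Fix $j$ and put $G_n=W_{n,j}^2/n$. Before $\rho$,
$$\tilde{\mathbb E}_n(G_{n+1}-G_n)=\frac{v_j-2\kappa_jG_n}n+O(n^{-1.25}),$$
and the conditional variance is at most $C(1+G_n)/n$. The martingale part of $G$ therefore has second moment $O(\log n_1)$. Summing the drifts shows that, for each $n\le n_1$,
$$\tilde{\mathbb E}\bigg[\Big|\sum_{i=n_0}^{n-1}\frac{W_{i,j}^2}{i^2}-\frac{v_j}{2\kappa_j}\log\frac n{n_0}\Big|\,;\ \rho>n_1\bigg]\le C\sqrt{\log n_1}.$$
The sum is increasing in $n$. Apply the bound on a grid whose spacing in $\log n$ is a small fixed multiple of $\log n_1$. It follows that the error is $o(\log n_1)$ in probability, uniformly in $n$.

*The score.* By Lemma B.2, the drift of $L_n^\theta$ is
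$$\sum_j(\lambda-\tfrac12-K_j)W_{n,j}^2/n^2+O(n^{-1.2}).$$
Its martingale part has second moment $O(\log n_1)$. Doob's inequality and (6) now give (7) with probability tending to one as $n_*\to\infty$. Thus $\tilde{\mathbb P}(E,\rho>n_1)\ge0.9$ for large $n_*$ and $\Gamma'$.

*Changing measure back.* For large $n_*$, we have $\prod_nz_n^{-1}\le9/8$. On $E\cap\{\rho>n_1\}$, therefore,
$$\frac{d\tilde{\mathbb P}}{d\mathbb P_\theta}\le\frac98\,\frac{Y_{n_1}}{Y_{n_0}}\le Cn_1^\eta(n_1/n_0)^{(g(\lambda)-\lambda g'(\lambda))/2}.$$
This proves the first bound. If $\lambda=0$, then $Y\equiv1$, which proves the second. ∎

Take $\lambda=0$, $n_0=n_*$ and $n_1=2k$. Age $n_*$ is $\Gamma$-typical with probability at least $0.95$ for a suitable $\Gamma$, and Lemma B.1 covers the earlier ages. This gives the bound $R_k=O(\log k)$ used in Section 3.2.

### B.3 Survival Probabilities

We now work under the assumptions of Theorem 3.2. The function $g$ is concave, with
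$$g(0)=0,\qquad g(1)=p,\qquad g'(0)=\operatorname{tr}V,\qquad g'(1)=2p-\operatorname{tr}V.$$
This proves the last sentence of that theorem.

**Lemma B.5.** *As $M\to\infty$, we have $\sigma_0(M)\le M^{-\gamma/2+o(1)}$.*

*Proof.* Call $\alpha\in[0,1]$ *required* if, for every small $\eta$, survival to age $2n$ with
$$\max_{n\le i\le2n}L_i\le(\alpha-\eta)\log n\tag{8}$$
has negligible $\mathbb P_0$-probability, uniformly over $h$ and the past.

*Step 1: if $\alpha$ is required, then for every $\lambda\in[0,1]$,*
$$\sigma_0(M)\le M^{-g(\lambda)/2-\alpha\lambda+o(1)}.\tag{9}$$
Suppose a challenger survives to age $M$. By Lemma A.3, outside a negligible event there is $i\in[M^{1-\eta},M]$ with $|W_i|^2\le\eta i\log M$ and $L_i\ge(\alpha-2\eta)\log M$. Then $Y_i\ge M^{g(\lambda)/2+\alpha\lambda-C\eta}$.

Start $Y$ at $n_0=\lceil M^\eta\rceil$. Set it to zero once an age is irregular or some $x_{n+1}\notin T_n$, which happens with negligible probability. By Lemma B.3, dividing by the bounded products $\prod_{j<n}(1+Cj^{-1.2})$ gives a nonnegative supermartingale. Its initial mean is at most $n_0^{g(\lambda)/2}$, since $\mathbb E_0e^{\lambda L_{n_0}}\le1$. Ville's inequality proves (9).

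By Lemma A.2, $\alpha=0$ is required. This settles $\chi=0$. From now on, let $\chi=1$.

*Step 2: $\alpha=1/k$ is required.* Take $y=(1/k-\eta/2)\log n$, and use Assumption 2 with $\eta/2$. A block of $k$ observations lies entirely in $O_y$ with probability at least $n^{-1+\eta/2}$. So such a block occurs between ages $n$ and $2n$, outside a negligible event.

By Lemma B.1, the $k$ challengers that start in this block have scores at least $y-C$ until it ends. Under (8) they all outrank ours, which therefore cannot be retained.

Now (9) with $\lambda=1$ gives $\sigma_0(M)\le M^{-p/2-1/k+o(1)}$. Since $p\ge2$, we can fix $A$ with $\sum_{i\ge A}\sigma_0(i)\le1/8$.

*Step 3: $\alpha=1$ is required.* Take $y=(1-\eta/2)\log n$, and choose $\theta'$ so that $\mathbb P_0(O_y)\ge n^{-1+\eta/4}$. Split ages $n+1,\dots,2n$ into blocks of length $\lceil8k/\mathbb P_0(O_y)\rceil$. There are at least $cn^{\eta/4}$ blocks.

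Condition on the past at the start of one block. Call a time $t$ in it *clear* if no challenger born in the block survives at cut $t-1$ with age at least $A$. Each time fails to be clear with probability at most $1/8$, and $x_t$ is independent of whether $t$ is clear.

Let $\bar n\ge8k$ be the expected number of times in the block with $x_t\in O_y$. By Chebyshev's inequality, there are at least $\bar n/2$ such times with probability at least $3/4$. By Markov's inequality, fewer than $\bar n/4$ of them fail to be clear, with probability at least $1/2$. So with probability at least $1/4$, there are at least $k$ clear times with $x_t\in O_y$.

At each of these cuts, Lemma B.1 gives every candidate born in the block a score of at least $y-C$. Suppose our challenger is present and satisfies (8). The list is full, so the cut removes a challenger, and that challenger was born before the block. There are at most $k-1$ of those, including ours.

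Our challenger therefore survives each block under (8) with conditional probability at most $3/4$. Hence $\alpha=1$ is required, and (9) completes the proof. ∎

For the converse, let $\lambda$ attain the maximum that defines $\gamma$, and put $\phi=\chi+g'(\lambda)/2$. Since $g'(0)>0$, optimality gives $\phi\ge0$ and $(1-\lambda)\phi=0$. Consequently,
$$\phi+\tfrac12\big(g(\lambda)-\lambda g'(\lambda)\big)=\gamma/2.\tag{10}$$
Set
$$N_1=\lceil N^{1+\eta}\rceil,\qquad C_0=9+\operatorname{tr}V,\qquad y=(\phi+C_0\eta)\log N.$$

**Lemma B.6.** *Suppose a challenger of age at most two has just been retained with score at least $y-C$. For small $\delta$, with conditional $\mathbb P_1$-probability at least $N^{\phi-\gamma/2-C\eta}$, no cut before $\tau$ removes it up to age $N_1$.*

*Proof.* It suffices to outrank the newborn at every cut. Put
$$\ell(x)=\log\frac{q(x)}{p_{\theta_0}(x)},\qquad A_n=\{x:\ell(x)\le(1+2\eta)\log n\}.$$
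Markov's inequality gives $\mathbb P_0(A_n^c)\le n^{-1-2\eta}$. Lemma A.1 then gives $\mathbb P_1(A_n^c)\le n^{-1-\eta}$ for $N\le n\le N_1$.

We will require $\ell\le\eta\log N$ up to a fixed age $n_*$, and $x_{n+1}\in A_n$ afterwards. When our challenger has age $n\le N_1$, the newborn's score is then at most
$$\chi\log n+3\eta\log N.\tag{11}$$

*Up to age $N$.* Work first under $\mathbb P_0$. With probability at least $1/2$, the initial requirement holds and age $n_*$ is $\Gamma$-typical. Here $\Gamma$ depends only on the bounds for $\psi$ and $\Lambda$. By Lemma B.1, the score loses only a constant over these steps.

Apply Lemma B.4 from $n_*$ to $N$. On its event, the score at each age $n\le N$ is at least
$$y-\tfrac12g'(\lambda)\log n-\eta\log N-C\ \ge\ \chi\log n+(C_0-2)\eta\log N,$$
which exceeds (11). By (10) and Lemma A.1, these events have joint $\mathbb P_1$-probability at least $N^{\phi-\gamma/2-C\eta}$.

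*From age $N$ to $N_1$.* Changing the reference parameter from $\theta_0$ to $\theta_1$ changes $W_N$ and $D_N$, in the original coordinates, by $O(N\delta)=O(\sqrt N)$. So age $N$ remains typical, with a larger constant.

Apply Lemma B.4 with $\theta=\theta_1$ and $\lambda=0$. Its event has probability at least $4/5$. By Ville's inequality, all partial sums of $\log(p_{\theta_1}/p_{\theta_0})$ after age $N$ exceed $-\log2$ with probability at least $1/2$. Both events hold with probability at least $0.3$.

On their intersection, the score falls by at most $(2+\operatorname{tr}V)\eta\log N$. It stays at least $\chi\log N+5\eta\log N$, which exceeds (11). ∎

**Lemma B.7.** *Outside a $\mathbb P_1$-negligible event, $L_{N_1}\ge cN^\eta$.*

*Proof.* Write $L_{N_1}=L_{N_1}^{\theta_1}+S$, where $S$ is the log-likelihood ratio of $\theta_1$ to $\theta_0$. Local strong convexity of $a$ gives $\mathbb E_1e^{-S/2}\le e^{-c\delta^2N_1}$. So $S\ge cN^\eta$ outside a negligible event.

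By Lemma B.1, the first $\lceil N^{\eta/6}\rceil$ steps contribute at least $-CN^{\eta/2}$ to $L^{\theta_1}$. Outside a negligible event, every later age $n\le N_1$ is regular, with $|W_n|\le\sqrt n\log N$ and $|u(x_{n+1})|\le\log^2N$.

In Lemma B.2, the quadratic terms then sum to $O(\log^3N)$. The centred terms are $O(n^{-1/2}\log^4N)$, and imposing these bounds changes their conditional means negligibly. By Azuma's inequality, their sum is at least $-N^{\eta/2}$ outside a negligible event. ∎

### B.4 Proof of Theorem 3.2

*Lower bound.* Combine Lemma B.5 with (4) at $n=N$, and use $h\le\delta^\gamma$.

*Upper bound.* We follow one slot in the list. Its first occupant is $s_1=1$. Each cut removes at most one hypothesis, so if $s_j$ is removed, the newborn of that cut is retained. Call it $s_{j+1}$. Stop when the alarm sounds or an occupant survives to age $N_1$. Let $t^*$ be this time, and $J$ the number of occupants.

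Condition on the past when $s_j$ enters the slot. By Assumption 2 and Lemma A.1, the next observation lies in $O_y$ with probability at least $N^{-\phi-C\eta}$. Lemma B.1 then gives $s_j$ a score of at least $y-C$. If it is removed at that cut, its successor's score is at least as large. Either way, unless the alarm has sounded, the occupant satisfies the hypothesis of Lemma B.6. Thus
$$\mathbb P_1(J\le j+1\mid J\ge j)\ge\varpi:=N^{-\gamma/2-C\eta},\qquad\text{so}\qquad\mathbb E_1J\le2/\varpi.$$

Let $\zeta_s$ be one plus the number of ages in $[1,N_1]$ to which $s$ survives. Then $s_{j+1}\le s_j+\zeta_{s_j}$ and $t^*\le\sum_{j\le J}\zeta_{s_j}$. Lemmas A.1 and B.5 give, for every $\epsilon>0$,
$$\sigma_1(n)\le C_\epsilon\min(n,N)^{-\gamma/2+\epsilon}.\tag{12}$$
Put $T=\lceil N^{3\eta}/\varpi\rceil$. We claim that $\mathbb P_1(t^*>T)\to0$.

If $\chi=0$, whether $s$ is an occupant is determined by $x_{1:s-1}$. Since $\gamma\ge2$, (12) gives $\mathbb E_1[\zeta_s\mid x_{1:s-1}]\le N^{2\eta}$. Hence $\mathbb E_1t^*\le N^{2\eta}\mathbb E_1J=o(T)$.

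If $\chi=1$, then $\gamma\ge4$, and (12) gives $\mathbb E_1[\zeta_s;\zeta_s>N^\eta]=o(1)$ uniformly in $s$. On $\{t^*>T\}$,
$$T\le N^\eta J+\sum_{s\le T}\zeta_s\mathbf 1\{\zeta_s>N^\eta\}.$$
The right-hand side has mean $o(T)$, which proves the claim.

Finally, $cN^\eta>\log(1/h)$ for small $\delta$. By Lemma B.7 and a union bound, with probability tending to one, no challenger $s\le T+1$ reaches age $N_1$ without the alarm sounding. Hence $\tau=t^*\le T$ with probability tending to one. Since $\eta$ is arbitrary, the theorem follows. ∎

### B.5 Proof of Theorem 3.3

Define $u$ and $\mathcal B$ as in Appendix B.2, at $\theta_0$, and put $U_i=\sum_{j\le i}u(x_j)$. With $\pi$ the prior density,
$$e^{L_i}=\int\exp\big(\zeta^\top U_i-i\mathcal B(\zeta)\big)\pi(\theta_0+\zeta)\,d\zeta.$$
Convexity and $\nabla^2a(\theta_0)\succ0$ give $\mathcal B(\zeta)\ge c_0\min(|\zeta|^2,|\zeta|)$ for some $c_0>0$. If $|U_i|\le c_0i/2$, splitting the integral at $|\zeta|=1$ gives
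$$e^{L_i}\le Ci^{-p/2}\exp\big(|U_i|^2/(4c_0i)\big)+e^{-c_0i/2}.$$

Apply Lemma A.3 to $U$ with $M=N$. Except with $\mathbb P_0$-probability $e^{-c\log^2N}$, there is a power of two $n\in[N^{1-\eta},N/2]$ such that
$$\max_{n\le i\le2n}L_i\le\Big(\frac\eta{4c_0}-\frac{p(1-\eta)}2\Big)\log N+C.$$
For small fixed $\eta$, this tends to $-\infty$. Lemma A.2 and a union bound over $n$ give $\sigma_0(N)\le e^{-c\log^2N}$. Substituting into (4) completes the proof. ∎

## C. Additional Details on the Examples

**Gaussian distribution.** The coordinates decouple, so take $d=1$ and $r(x)=(x,-x^2/2)$. With $w=m^2$,
$$\Lambda=w\begin{pmatrix}1&-x\\-x&x^2\end{pmatrix},\qquad\nu=\big(w',-(xw)'\big)^\top.$$
Both are bounded when $\theta^\star_2\ne0$. Integration by parts gives the identity in Assumption 1, and $w>0$ gives $H\succ0$.

For Assumption 2, let $\theta'$ multiply the variance by $A>1$. The Gaussian tail gives $\log\mathbb P_0(O_y)\sim-y/(1-1/A)$, and $A$ can be arbitrarily large.

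For $\theta_0=\theta^\star=(0,1)$, we have $w=1/(1+x^2)$. Put $a_j=\mathbb Ew^j$. Gaussian integration by parts gives $2j\,a_{j+1}=a_{j-1}+(2j-2)a_j$, so
$$a_2=\tfrac12,\qquad a_3=\frac{a_1+1}4,\qquad a_4=\frac{2a_1+3}{12},$$
where $a_1=\sqrt{\pi e/2}\,\operatorname{erfc}(1/\sqrt2)\in(0.655,0.656)$.

Here $H=\operatorname{diag}(a_1,1-a_1)$ and $F=\operatorname{diag}(1,\frac12)$. Up to sign, the components of $\Lambda\theta_0+\nu$ are $xf-f'$ for $f=w$ and $f=xw$. They are uncorrelated by parity. The identity $\mathbb E(Xf-f')^2=\mathbb Ef^2+\mathbb Ef'^2$ gives them variances $\frac12+\frac{a_1}3$ and $\frac{2a_1}3$. Therefore
$$v_1=\frac{3+2a_1}{6a_1^2}<1.68,\qquad v_2=\frac{a_1}{3(1-a_1)^2}<1.85.$$

For variance $\sigma^2$, the weight is $w(z)=1/(1+z^2/\sigma^2)$ in the standardised variable $z$. As $\sigma\to0$, we have $\mathbb Ew\asymp\sigma$ and $\mathbb E(w^2+w'^2)\asymp\sigma^{-1}$. Hence $v_1\asymp\sigma^{-3}$, and $\gamma\ge g(\frac12)\ge\frac12\sqrt{v_1}$.

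**Gamma distribution.** Take $r(x)=(\log x,-x)$ and $\Theta=(-1,\infty)\times(0,\infty)$. The weight is
$$w(x)=\frac{x^2}{x^2+(\theta_1^\star-\theta_2^\star x)^2}.$$
If $\theta_1^\star\ne0$, the denominator has no real zero. So $w$, $w/x$, $w/x^2$ and their derivatives are bounded. The boundary terms $p_\theta w$ and $p_\theta w/x$ vanish at zero and infinity, and $w>0$. This gives Assumption 1.

Dividing the rate parameter by $A>1$ gives $\log\mathbb P_0(O_y)\sim-y/(1-1/A)$. This gives Assumption 2.
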